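# Dynamic Synopses That Compete with Optimal Histograms, in Time Polynomial in the Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An integer array $\mathbf A$ on $[0,N)^d$, with entries bounded by $M$, is presented as a stream of increments and decrements that is fixed in advance. Let $\mathbf H_{\rm opt}$ be its best histogram on $B$ disjoint boxes under $\ell_p$ error, where $1\le p\le2$. We give a data structure that produces, on request and with probability at least $1-\epsilon$, a synopsis $\mathbf R$ with $\|\mathbf A-\mathbf R\|_p\le(1+\epsilon)\|\mathbf A-\mathbf H_{\rm opt}\|_p$. The space, the worst-case update time and the reconstruction time are all $\mathrm{poly}(B,d,\log N,\log M,1/\epsilon)$. The synopsis is not itself a list of boxes. It is a short formula in matrix products, from which any entry can be computed within the same bound. For $p<2$, to our knowledge, all earlier bounds were exponential in $d$.

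There are two steps. We first maintain a coarse approximation, together with an exact sketch of its residual, without using range-summable random variables. We then refine it by convex optimization on that sketch.

## 1. INTRODUCTION

A table with $d$ numerical attributes defines an array $\mathbf A$ on $[0,N)^d$, whose entries count records or total their weights. A *box* is a product of $d$ intervals. A *$B$-bucket histogram* is an array that is constant on each of $B$ disjoint boxes and zero elsewhere. The boxes are otherwise arbitrary, so this covers all tilings and all decision trees with $B$ leaves. We write $\mathbf H_{\rm opt}$ for a $B$-bucket histogram minimizing $\|\mathbf A-\mathbf H\|_p$.

For $d=1$, Gilbert, Guha, Indyk, Kotidis, Muthukrishnan and Strauss [8] showed how to come within a factor $1+\epsilon$ of this error while $\mathbf A$ changes, in polylogarithmic time and space. The data that motivated their work, however, have many attributes. A network flow has two addresses, two ports and a time, and a query optimizer has to know how the columns of a table depend on one another. A $d$-dimensional histogram is described by only $O(Bd)$ numbers, so one would like the cost of matching its accuracy to be polynomial in $d$. Known histogram algorithms pay $(\log N)^{\Omega(d)}$ or more.

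The problem is as follows. The array starts at zero, and its entries stay within a known bound $M$ in absolute value. The operation *Update*$(x,a)$ adds an integer $a$, of either sign, to $\mathbf A(x)$. The operation *Reconstruct* asks for a *synopsis*: a short description of an array $\mathbf R$ from which any entry can be evaluated quickly. The sequence of operations does not depend on the algorithm's random choices.

### 1.1 Our Results

Fix $p\in[1,2]$. We present:

- A data structure whose synopsis satisfies $\|\mathbf A-\mathbf R\|_p\le(1+\epsilon)\|\mathbf A-\mathbf H_{\rm opt}\|_p$ with probability at least $1-\epsilon$ at each request. Its space, its worst-case time per operation, and the time to evaluate an entry of $\mathbf R$ are $\mathrm{poly}(B,d,\log N,\log M,1/\epsilon)$ (Theorem 11).
- A linear sketch with the same costs and success probability, and with error at most $\|\mathbf A-\mathbf H_{\rm opt}\|_p+\epsilon\|\mathbf A\|_p$. Such sketches can be collected at different sites and added (Corollary 12).

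Some freedom in the form of the output is necessary. Partitioning a rectilinear solid in three dimensions into the fewest boxes is NP-hard [6], and any finite approximation ratio separates zero error from nonzero error. So returning $B$ disjoint boxes at these costs would imply $\mathrm{NP}\subseteq\mathrm{BPP}$. We do not know whether polynomially many boxes can be returned, and we make no claim about computing range sums of $\mathbf R$. Our polynomials have large degree.

### 1.2 Previous Work

The algorithm of [8] finds a useful dyadic interval, subtracts it from a sketch, and repeats. Thaper, Guha, Indyk and Koudas [20] gave small sketches for multidimensional histograms, with reconstruction time polynomial in the domain size $N^d$. Muthukrishnan and Strauss [16] obtained polylogarithmic time in fixed dimension. Dyadic methods are exponential in $d$, since one box can have $(\log N)^{\Theta(d)}$ dyadic pieces.

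Diakonikolas, Li and Schmidt [5] learn histograms from random samples under $\ell_1$ error, also at a cost exponential in $d$. They note that a polynomial bound would give a polynomial-time PAC learner for decision trees. A sketch sees more than a random sample does, and our result does not settle their question.

Subtracting a bucket from a sketch calls for *range-summable* random variables. In [8] these are Cauchy variables, generated by a one-dimensional construction of Naor and Reingold. Higher-dimensional constructions [15] cover Gaussian and Poisson variables in fixed dimension. The known $\ell_1$ sketches that apply quickly to product arrays either handle a fixed number of factors or are exponential in that number [13, 19].

Under $\ell_2$ error more is known. Mahankali, Woodruff and Zhang [14] use sketches to find $(1+\epsilon)$-approximations by *tensor trains* [17] of slightly enlarged rank. Histograms are tensor trains of low rank, so the case $p=2$ of our theorem is essentially theirs. Our contribution is the range $p<2$, and above all the absolute error $\ell_1$.

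Several of our tools are borrowed. Lemma 1 is length-squared sampling [7], and Lemma 2 builds on subsampling followed by heavy-hitter recovery [10]. Lemma 3 adapts the singular value sweep of [17], in the form used for agnostic learning of matrix product states [1, 3]. Rebuilding in the background at geometrically spaced intervals is a classical device [18]. Gradient descent with a compressed gradient was used to learn decision trees in [9].

### 1.3 Technical Overview

Write each point as a string of $n=d\log N$ bits. Wherever the string is cut, a histogram becomes a matrix of rank $O(B)$, and the same holds for *every function of the histogram*. We can therefore slice the values into Boolean arrays, on which $\ell_p$ error and $\ell_2$ error measure the same thing.

The slices of $\mathbf A$ are nonlinear in the stream. Section 2 shows that a linear sketch nevertheless reveals their Gram matrices. Section 3 turns these matrices into an analogue of the robust approximation of [8].

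The main obstacle is relative error. The optimal error may be exponentially smaller than $\|\mathbf A\|_p$, so the current approximation must be subtracted from the sketch exactly. We know no quick way to subtract even one box. Section 4 avoids the need for one. It keeps a sequence of approximations in which levels $k+1$ and $k$ differ at only about $2^k$ points, and it subtracts those points one by one. Level $k$ tolerates about $2^k$ entries that are wrong by arbitrary amounts, so it needs rebuilding only once every $2^k$ updates. The work per update is then small at every level.

This gives error within a polynomial factor of the optimum. Section 5 lowers the factor to $1+\epsilon$ by fitting the slices of the residual.

### 1.4 Notation

We take $N$ to be a power of two and identify a point with the concatenated binary expansions of its coordinates. Arrays are thus functions on $\{0,1\}^n$. An unmarked norm is $\ell_2$, and operations on arrays are pointwise. We write $[\cdot]$ for the indicator of a condition, and $\mathrm{clip}(z)=\min(1,\max(0,z))$.

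A quantity is *small* if it is at most $\mathrm{poly}(B,n,\log M,1/\epsilon)$, and *quickly* means in small time. *With high probability* means that the failure probability can be made the reciprocal of any prescribed small number. Each request depends on a small number of such events.

For a cut $t$, write $x=(u,y)$ with $u\in\{0,1\}^t$. Let $f^{(t)}$ be the matrix with entries $f(u,y)$ and columns $f_y$. The *rank* of $f$ is $\max_t\operatorname{rank}f^{(t)}$. A *train* of width $w$ is an array given as $f(x)=C_1(x_1)\cdots C_n(x_n)$, where the matrices have at most $w$ rows and columns. Ranks and widths at most add under sums, and at most multiply under products. A *subcube* is obtained by fixing some bits. A train of small width can be summed over a subcube quickly, by using $C_t(0)+C_t(1)$ at each free position.

We describe numerical steps in exact arithmetic. Eigenvectors, real powers and normalizations enter only inequalities that have slack, so a small number of bits suffices for them. Trains are stored with rational entries, and thresholds applied to them are evaluated exactly.

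It suffices to compete with integer-valued histograms. A nonzero optimal error is at least $1/2$, since otherwise rounding $\mathbf H_{\rm opt}$ would give $\mathbf A$. So if all updates are multiplied by $\lceil2^n/\epsilon\rceil$, rounding $\mathbf H_{\rm opt}$ costs a factor of at most $1+\epsilon$. Assume this has been done, with $M$ enlarged accordingly. Let $\mathbf H^*$ be the best integer-valued histogram at the time of the request, and put $OPT=\|\mathbf A-\mathbf H^*\|_p$. Its values lie in $[-M,M]$.

The indicator of a box has rank at most 3. Indeed, a nonzero row is determined by whether the bits read so far of the current coordinate agree with the left endpoint, with the right endpoint, or with neither. Hence

$$\text{every array of the form }x\mapsto F(\mathbf H^*(x))\text{ has rank at most }3B+1.\tag{1}$$

## 2. RESIDUAL SKETCHES

This section supplies the access to arrays that the later sections use.

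*Definition 1.* An array $f$ is *$s$-observable* if $\|f\|^2\le s$ and, for any prescribed small $1/\eta$, we can estimate the following with high probability:

- $\langle f,v\rangle$ to within $\eta\sqrt s$, given a unit vector $v$ on $\{0,1\}^n$;
- $\sum_y\langle f_y,v\rangle\langle f_y,v'\rangle$ to within $\eta s$, given a cut $t$ and unit vectors $v,v'$ on $\{0,1\}^t$.

The unit vectors are given by procedures that evaluate their entries quickly.

LEMMA 1. *Suppose $f$ can be evaluated quickly, $\mu\ge f^2$, and $\sum_x\mu(x)\le s$. Then $f$ is $s$-observable, using small time and a small number of subcube sums of $\mu$.*

PROOF. Let $\bar\mu=\sum_x\mu(x)$, which we may assume is positive, and let $\bar\mu_y=\sum_u\mu(u,y)$. Subcube sums let us sample bit by bit.

For the first estimate, draw $x$ with probability $\mu(x)/\bar\mu$. Then $\bar\mu f(x)v(x)/\mu(x)$ is unbiased and has second moment at most $s$.

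For the second, draw $y$ with probability $\bar\mu_y/\bar\mu$, and then draw $u,u'$ independently from $\mu(\cdot,y)/\bar\mu_y$. The estimator
$$\bar\mu\,\bar\mu_y\,\frac{f(u,y)v(u)}{\mu(u,y)}\cdot\frac{f(u',y)v'(u')}{\mu(u',y)}$$
is unbiased and has second moment at most $s^2$. In both cases, average independent repetitions and apply Chebyshev's inequality. □

We use two standard linear sketches of an integer array $\mathbf E$ whose entries have small bit length. Both have small size, are updated and decoded quickly, and succeed with high probability.

- *Heavy hitters* [4, 12]. For small $K$, the sketch returns $\widehat{\mathbf E}$ of small support with $\|\widehat{\mathbf E}-\mathbf E\|_\infty\le\|\mathbf E_{-K}\|/\sqrt K$. Here $\mathbf E_{-K}$ is $\mathbf E$ without its $K$ entries of largest magnitude.
- *Norm estimation* [11]. The sketch returns a number between $\|\mathbf E\|_p^p$ and $2\|\mathbf E\|_p^p$.

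*Definition 2.* The *load* of $\mathbf E$ at threshold $\theta$ is $\mathrm{load}_\theta(\mathbf E)=\sum_x\min(1,\mathbf E(x)^2/\theta^2)$. A *$\theta$-local function* of $\mathbf E$ is an array $f(x)=F(x,\mathbf E(x))$, where $F$ is quickly computable, $|F|\le1$, $F$ is $(1/\theta)$-Lipschitz in its second argument, and $F(x,e)=0$ for $|e|\le\theta$.

The load is at most $\|\mathbf E\|_p^p/\theta^p$. Its square root is subadditive, by Minkowski's inequality.

LEMMA 2. *There is a linear sketch of $\mathbf E$, of small size and with quick updates, with the following property. Given $\theta$ and $s\ge\max(1,\mathrm{load}_\theta(\mathbf E))$, every $\theta$-local function of $\mathbf E$ is $s$-observable in small time. Each estimate uses its own independent copy of the sketch.*

PROOF. The load never exceeds $2^n$, so we may assume that $s$ is a power of two and at most $2^n$. Clearly $\|f\|^2\le s$. The set $T=\{x:|\mathbf E(x)|>\theta/2\}$ has at most $4s$ points.

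*Recovering a sample.* Let $S$ be a random set that contains each point with probability at most $1/s$. Keep a heavy-hitter sketch of $\mathbf E$ restricted to $S$. By Markov's inequality, this restriction has load at most $\Lambda$, except with probability $1/\Lambda$. In that case at most $\Lambda$ of its entries exceed $\theta$ in magnitude, and the others have squared norm at most $\Lambda\theta^2$.

Taking $K=\lceil\Lambda/\nu^2\rceil$ with $\nu\le1/2$, we recover all entries on $S$ to within $\nu\theta$. Applying $F$ gives an array $\hat f$ of small support with
$$|\hat f-f|\le\nu1_T\quad\text{on }S.\tag{2}$$
The numbers $\Lambda$ and $1/\nu$ are small and are chosen last.

*Inner products.* Let $S$ be pairwise independent with rate $1/s$. Then $s\sum_{x\in S}f(x)v(x)$ is unbiased and has variance at most $s$. By (2), using $\hat f$ changes it by at most a random quantity of mean $\nu\langle1_T,|v|\rangle\le2\nu\sqrt s$.

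*Gram entries.* Write $v=v_0+\dots+v_n$. For $j<n$, the vector $v_j$ keeps the entries with $2^{-j-1}<v(u)^2\le2^{-j}$, and $v_n$ keeps the rest. Thus $v_j^2\le2^{-j}$, and $v_j$ has at most $2^{j+1}$ nonzero entries. Split $v'$ in the same way. It suffices to treat one pair $v_j,v'_{j'}$, and by symmetry we take $j\le j'$.

Choose a set $Y$ of columns with rate $q=\min(1,2^j/s)$, and sets $S,S'$ of points with rates $2^{-j},2^{-j'}$. Each of the three is pairwise independent, and they are independent of one another. Restricted to the columns in $Y$, both $S$ and $S'$ have rate at most $1/s$, so (2) applies to them. Put
$$\xi_y=2^j\!\!\sum_{u:(u,y)\in S}\!\!f(u,y)v_j(u),\qquad \xi'_y=2^{j'}\!\!\sum_{u:(u,y)\in S'}\!\!f(u,y)v'_{j'}(u).$$
The estimator $q^{-1}\sum_{y\in Y}\xi_y\xi'_y$ is unbiased, and the contributions of different columns are uncorrelated. Moreover,
$$\mathbb E\,\xi_y^2\le\langle f_y,v_j\rangle^2+2^j\sum_uf(u,y)^2v_j(u)^2\le2\!\!\sum_{u\in\operatorname{supp}v_j}\!\!f(u,y)^2\le2\min(2^{j+1},s)\le4qs.$$
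Likewise $\mathbb E\,\xi_y'^2\le2\|f_y\|^2$. The variance is therefore at most $q^{-1}\sum_y8qs\|f_y\|^2\le8s^2$.

By (2), using $\hat f$ changes the estimator by at most a random quantity of mean
$$2\nu\sum_y\langle(1_T)_y,|v_j|\rangle\langle(1_T)_y,|v'_{j'}|\rangle\le2\nu|T|\le8\nu s.$$

Average a small number of repetitions, and then choose $\Lambda$ and $1/\nu$ large enough. The random sets depend only on $s,t,j,j'$, so the sketch can provide for all $O(n^4)$ cases in advance. □

## 3. FINDING A ROBUST FRAME

A robust histogram in [8] is one that a few more buckets cannot improve. Our counterpart is a subspace outside of which $f$ has almost no correlation with any array of low rank.

*Definition 3.* A *frame* is a sequence of subspaces $V_t\subseteq\mathbb R^{\{0,1\}^t}$ with $V_0=\mathbb R$, $V_t\subseteq V_{t-1}\otimes\mathbb R^2$ for all $t$, and $V_n=V_{n-1}\otimes\mathbb R^2$. Its *width* is $\max_t\dim V_t$.

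We store an orthonormal basis of $V_t$ by its coordinates in the basis of $V_{t-1}\otimes\mathbb R^2$. In a frame of small width, basis vectors can then be evaluated quickly, and the members of $V_n$ are trains of small width.

LEMMA 3. *Let $f$ be a sum of two $s$-observable arrays, let $V$ be a frame of small width, and let $r$ and $1/\eta$ be small. Using small time and a small number of estimates, we can find a frame $V'$ with $V'_t\supseteq V_t$ and an array $\tilde f\in V'_n$ such that the following hold with high probability. Here $P$ is the orthogonal projection onto $V'_n$.*

1. *The width increases by $O(n^2r/\eta^2)$.*
2. *$\|\tilde f-Pf\|\le\eta\sqrt s$.*
3. *$|\langle f-Pf,g-h\rangle|\le\eta\sqrt s\,\|g-h\|$ for every $g$ of rank at most $r$ and every $h\in V_n$.*

PROOF. Write $f=f_1+f_2$ and put $\zeta=\eta^2/(12n^2r)$. For $t=1,\dots,n-1$ in turn, consider the orthogonal complement of $V_t$ in $V'_{t-1}\otimes\mathbb R^2$. Let $\Gamma$ be the compression of $\sum_if_i^{(t)}(f_i^{(t)})^{\top}$ to this space. Estimating its entries gives a symmetric matrix $\widehat\Gamma$ within $\zeta s$ of $\Gamma$ in operator norm. Form $V'_t$ by adding to $V_t$ the eigenvectors of $\widehat\Gamma$ whose eigenvalues exceed $2\zeta s$.

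Since $\operatorname{tr}\Gamma\le2s$, at most $2/\zeta$ vectors are added. This proves the first claim. For the second, estimate the coordinates of $f$ in the basis of $V'_n$.

Let $\Pi_t$ project onto the complement of $V'_t$ in $V'_{t-1}\otimes\mathbb R^2$. On that space the quadratic form of $\Gamma$ is at most $3\zeta s$, so $\|\Pi_tf^{(t)}\|_{\rm op}\le2\sqrt{3\zeta s}$. The projections onto $V'_t\otimes\mathbb R^{\{0,1\}^{n-t}}$ decrease from the identity to $P$. Telescoping them gives
$$\langle f-Pf,g-h\rangle=\sum_{t=1}^{n-1}\big\langle\Pi_tf^{(t)},\Pi_t(g-h)^{(t)}\big\rangle .$$
The columns of $h^{(t)}$ lie in $V_t$, so $\Pi_th^{(t)}=0$. Thus $\Pi_t(g-h)^{(t)}$ has rank at most $r$, and hence nuclear norm at most $\sqrt r\|g-h\|$. The sum is at most $2n\sqrt{3\zeta rs}\,\|g-h\|=\eta\sqrt s\,\|g-h\|$ in absolute value. □

The increase in width does not depend on the width of $V$. This lets us apply the lemma many times in succession.

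## 4. MAINTAINING A COARSE APPROXIMATION

We now maintain an array $\mathbf H$ whose error is within a small factor of $OPT$, together with an exact sketch of $\mathbf A-\mathbf H$. Subsection 4.1 writes values as bits in a way that is stable under perturbation. Subsection 4.2 shows how to handle a Boolean array obtained by rounding a train. Subsection 4.3 gives the maintenance algorithm.

### 4.1 Bit Planes

Let $b=2^m+2$ be the least number of this form with $b\ge1000(B+1)\log(2M)/\epsilon$. Let $L$ be the least integer with $b^{L-1}\ge M$. Choose an integer $\sigma\in[0,b^L)$ uniformly at random.

*Definition 4.* An integer $v$ is *safe* if $v+\sigma=\sum_{i<L}v_ib^i$ with every digit $v_i$ in $[1,b-2]$. A *plane* is a pair $a=(i,l)$ with $0\le i<L$ and $0\le l<m$. For safe $v$, let $\mathrm{bit}_a(v)$ be bit $l$ of $v_i-1$. Put $\omega_a=2^lb^i$ and $\theta_a=b^{i-1}/4$.

There are fewer than $b$ planes, and $\omega_a\le4b^2\theta_a$. Every pattern of bits belongs to exactly one safe integer, namely $v_{\min}+\sum_a\omega_a\mathrm{bit}_a$, where $v_{\min}$ is the least safe integer.

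LEMMA 4. *With probability at least $1-\epsilon/2$, zero and all values of $\mathbf H^*$ are safe. For each plane there is a quickly computable, $(1/\theta_a)$-Lipschitz function $\phi_a:\mathbb R\to[0,1]$ such that $\phi_a(z)=\mathrm{bit}_a(v)$ whenever $v$ is safe and $|z-v|\le\theta_a$. In particular, safe integers that differ in plane $a$ are more than $\theta_a$ apart.*

PROOF. For fixed $v$, the digits of $(v+\sigma)\bmod b^L$ are uniform. So some digit of one of our $B+1$ values equals $0$ or $b-1$ with probability at most $2L(B+1)/b\le\epsilon/2$. Otherwise $b^{L-1}\le\sigma<b^L-b^{L-1}$, and the reduction modulo $b^L$ has no effect.

If $v$ is safe, then changing it by an integer of magnitude at most $b^{i-1}$ does not change digit $i$. If $|z-v|\le2\theta_a$, then the integer nearest to $z$ is within $2|z-v|\le b^{i-1}$ of $v$. Extend $\mathrm{bit}_a$ to the reals by reading it from digit $i$ of the nearest integer (shifted by $\sigma$), with value 0 when that digit is $0$ or $b-1$. Let $\phi_a(z)$ be the average of this extension over $[z-\theta_a,z+\theta_a]$. □

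We condition on the event in Lemma 4, and write $Q_a=\mathrm{bit}_a(\mathbf H^*)$. By (1), $Q_a$ has rank at most $3B+1$. Our approximation consists of one train $h_a$ for each plane, and it represents
$$\mathbf H=v_{\min}+\sum_a\omega_aU_a,\qquad U_a=[h_a\ge1/2].\tag{3}$$
All values of $\mathbf H$ are safe. Also, $U_a$ differs from $Q_a$ at no more than $4\|h_a-Q_a\|^2$ points.

### 4.2 Rounded Trains

The arrays $U_a$ need not have low rank. We can still work with them, in time proportional to their squared distance from $h_a$.

LEMMA 5. *Let $h,h'$ be trains of small width, with roundings $U=[h\ge1/2]$ and $U'=[h'\ge1/2]$. There is an array $\mu$ with $(U-h)^2\le\mu\le16(U-h)^2$ for which the following can be done exactly and in small space.*

1. *Compute a subcube sum of $\mu$, in time $1+\|U-h\|^2$ times a small factor.*
2. *List the points where $U\ne U'$, in time $1+\|U-h\|^2+\|h-h'\|^2$ times a small factor.*

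PROOF. Let $\delta=|U-h|$ and $e=h(1-h)$. Then $e$ is a train, and $\delta/2\le|e|\le\delta(1+\delta)$. Let $X=\{x:|e(x)|\ge1/8\}$. On $X$ we have $\delta\ge1/9$. Off $X$ we have $\delta<1/4$, and so $|e|\le2\delta$.

List $X$ by depth-first search on prefixes, entering a prefix $u$ only if $\sum_ye(u,y)^2\ge1/64$. Every such prefix has $\sum_y\delta(u,y)^2\ge1/256$, whether or not it extends to a point of $X$. Hence at most $256\|\delta\|^2$ prefixes of each length are entered.

Set $\mu=\delta^2$ on $X$ and $\mu=4e^2$ elsewhere. To sum $\mu$ over a subcube, sum the train $4e^2$, and correct the total while listing $X$.

If $U(x)\ne U'(x)$, then $x\in X$ or $|h(x)-h'(x)|\ge1/4$. Points of the second kind are listed by the same search on $(h-h')^2$, with threshold $1/16$. We test each candidate, and skip members of $X$ during the second search. □

### 4.3 The Cascade

Fix a guess $Z$ for $OPT^p$, and put $z_a=Z/\theta_a^p$. The *cascade* for $Z$ has levels $k=n,n-1,\dots,-6$.

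Each level $k<n$ has its own sketch $\mathcal S_k$, consisting of a small number of copies of the sketch of Lemma 2. There is one more such sketch, $\mathcal S_*$, for use in Section 5, and there is a norm sketch. All of these are independent, and each update is applied to all of them.

A *state* of level $k$ contains, for each plane, a frame and a train $h_a$ in its last subspace. It also contains the sketches of the array $\mathbf H$ in (3) under every $\mathcal S_j$ with $j<k$, under $\mathcal S_*$, and under the norm sketch. The *zero state* has the constant trains $h_a=\mathrm{bit}_a(0)$, so that $\mathbf H=0$. Every level starts in the zero state, and level $n$ stays there.

*Definition 5.* A *run* of level $k$ takes a state of level $k+1$ and a snapshot $\mathcal S_k(\mathbf A')$ of the array $\mathbf A'$ at the moment the run starts. It computes a state of level $k$ as follows.

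1. Obtain the sketch of $\mathbf E=\mathbf A'-\mathbf H$ by subtraction.
2. For each plane with $z_a<2^{k+1}$, apply Lemma 3 to
$$f=\big(\phi_a(\mathbf A')-U_a\big)+\big(U_a-h_a\big)$$
with $s=b^82^k$, $r=3B+1$ and $\eta=1/(10b^4)$. Observe the first summand by Lemma 2, and the second by Lemmas 1 and 5. Set $h'_a=h_a+\tilde f$. Leave the other planes unchanged.
3. For each changed plane, list the points where $U'_a\ne U_a$. Apply the corresponding updates $\pm\omega_a$ to the stored sketches of $\mathbf H$.
4. For each changed plane, compute $\sum_x\mu(x)$ for $h'_a$ by Lemma 5. *Fail* if it exceeds $128\cdot2^k$.

A run also fails if its input is a failure, if it exceeds the width bound of Lemma 3, or if it exceeds a time allowance of $1+2^k$ times a suitable small factor.

For $k\ge0$, a run starts after every $2^k$ updates, using the latest completed output of level $k+1$. Its work is spread evenly over the next $2^k$ updates. Levels $-1,\dots,-6$ are run in turn at each request, on the current array.

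A state is reached from the zero state through at most $n+6$ runs, so all widths are small. The space and the worst-case time per operation are therefore small.

Fix a request. Its level $-6$ state comes from a *chain* of runs, at most one per level, that starts from a zero state. The starting times of these runs depend only on the time of the request. The latest completed output of a level $j\ge0$ has a snapshot less than $2^{j+1}$ updates old, where an initial zero state has snapshot $\mathbf A'=0$. Summing over $0\le j\le k$, the snapshot at level $k$ of the chain differs from the current array $\mathbf A$ in fewer than $4\cdot2^k$ entries. This holds trivially for negative $k$. So if $Z\ge OPT^p$, then
$$\#\{x:|\mathbf A'(x)-\mathbf H^*(x)|>\theta_a\}\le\mathrm{load}_{\theta_a}(\mathbf A'-\mathbf H^*)\le4\cdot2^k+z_a.\tag{4}$$
The magnitudes of the intervening updates play no part in this bound.

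LEMMA 6. *Suppose $Z\ge OPT^p$. With high probability no run of the chain fails, and its state at each level $k$ satisfies*
$$\|h_a-Q_a\|^2\le8\max(2^k,z_a)\quad\text{for every plane }a.$$

PROOF. The bound is trivial at level $n$. For an initial zero state it follows from (4) with $\mathbf A'=0$, together with Lemma 4.

Assume the bound at level $k+1$. An unchanged plane has $z_a\ge2^{k+1}$, so its bound is the same at both levels. Consider a plane with $z_a<2^{k+1}$.

We first bound the load of
$$\mathbf E=(\mathbf A'-\mathbf H^*)+\sum_{a'}\omega_{a'}(Q_{a'}-U_{a'})$$
at threshold $\theta_a$. By (4), the first term has load at most $6\cdot2^k$. The term for $a'$ has at most $64\cdot2^k+32z_{a'}$ nonzero entries, and each contributes at most $\min(1,(\omega_{a'}/\theta_a)^p)$. Its load is thus at most
$$64\cdot2^k+32z_{a'}(\omega_{a'}/\theta_a)^p=64\cdot2^k+32z_a(\omega_{a'}/\theta_{a'})^p\le1100\,b^42^k.$$
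There are at most $b$ terms, so subadditivity gives $\mathrm{load}_{\theta_a}(\mathbf E)\le1100\,b^62^k\le s$. Note also that $s\ge1$.

Since $\mathbf H$ is safe, the array $\phi_a(\mathbf A')-U_a=\phi_a(\mathbf H+\mathbf E)-\phi_a(\mathbf H)$ is a $\theta_a$-local function of $\mathbf E$. The array $\mathbf H$ was chosen by higher levels, which never decode $\mathcal S_k$. So $\mathbf E$ is independent of the randomness of $\mathcal S_k$, and Lemma 2 applies. For the second summand we have $\|U_a-h_a\|^2\le\|Q_a-h_a\|^2\le16\cdot2^k$. By Lemmas 1 and 5, it is $s$-observable within the time allowance.

Let $g=Q_a-h_a$, so that $\|g\|\le4\cdot2^{k/2}$. By (4) and Lemma 4,
$$\|f-g\|^2=\|\phi_a(\mathbf A')-Q_a\|^2\le6\cdot2^k.$$
We have $\eta\sqrt s=2^{k/2}/10$. Part 3 of Lemma 3, applied to $Q_a$ and $h_a$, gives
$$\|Pf-g\|^2=\|f-g\|^2-\|f-Pf\|^2+2\langle f-Pf,g\rangle\le6.8\cdot2^k.$$
By part 2, $\|h'_a-Q_a\|^2=\|\tilde f-g\|^2\le(\sqrt{6.8}+0.1)^2\,2^k\le8\cdot2^k$.

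It follows that $\|h'_a-h_a\|^2=O(2^k)$ and $\|U'_a-h'_a\|^2\le8\cdot2^k$. By Lemma 5, Steps 3 and 4 finish in time, and the test in Step 4 is passed. □

LEMMA 7. *In small space and small worst-case time per operation, we can produce the following at any request, with high probability: a number $\Delta\le4b^8OPT^p$, trains $h_a$ of small width, and the sketch $\mathcal S_*(\mathbf A-\mathbf H)$, such that*
$$\|\mathbf A-\mathbf H\|_p^p\le\Delta,\qquad\|U_a-h_a\|^2\le2+\Delta/\theta_a^p\quad\text{for all }a.\tag{5}$$
*The trains and $\Delta$ are independent of the randomness of $\mathcal S_*$.*

PROOF. Run a cascade for $Z=0$ and for each power of two from 1 to $2^{n+1}M^2$. Since $OPT$ is 0 or at least 1, some guess satisfies $OPT^p\le Z\le2\,OPT^p$.

For that guess, Lemma 6 at level $-6$ shows that $U_a\ne Q_a$ at no more than $\max(1/2,32z_a)$ points. The count is an integer, so it is at most $32z_a$. Hence
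$$\|\mathbf A-\mathbf H\|_p\le Z^{1/p}+\sum_a\omega_a(32z_a)^{1/p}\le129\,b^3Z^{1/p},$$
and $\|\mathbf A-\mathbf H\|_p^p\le b^8Z$.

Select the least $Z$ whose chain has not failed and whose norm estimate for $\mathbf A-\mathbf H$ is at most $2b^8Z$. Put $\Delta=2b^8Z$. The guess above qualifies, which gives the bound on $\Delta$. The first inequality in (5) follows from the selection rule.

For any guess, correct or not, Step 4 and induction on the level show that a state which has not failed satisfies $\|U_a-h_a\|^2\le128\max(2^k,z_a)$. Taking $k=-6$ gives the second inequality. □

## 5. A $(1+\epsilon)$-APPROXIMATION SYNOPSIS CONSTRUCTION

We start from (5) and put $\mathbf E=\mathbf A-\mathbf H$. If $\Delta=0$, we output $\mathbf H$. Otherwise we look for a correction that is nearly as good as
$$\mathbf G=\begin{cases}\mathbf H^*-\mathbf H&\text{if }OPT\le\|\mathbf E\|_p,\\0&\text{otherwise.}\end{cases}$$
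In both cases $\|\mathbf E-\mathbf G\|_p\le OPT$ and $\|\mathbf G\|_p\le2\Delta^{1/p}$.

Subsection 5.1 splits the error into linear objectives, one for each range of values. Subsection 5.2 optimizes one such objective. Subsection 5.3 shows that the slices of $\mathbf G$, up to a negligible change, are among the solutions with which that optimization competes.

### 5.1 Slicing the Error

Let $\psi(z)=p\,\mathrm{sign}(z)|z|^{p-1}$. For real $\tau$, define the array $c_\tau=\mathrm{sign}(\tau)\,\psi(\tau-\mathbf E)$. For an array $Y$, let $D^Y_\tau(x)$ indicate that $\tau$ lies strictly between 0 and $Y(x)$.

LEMMA 8. *Let $\pi_\tau$ be a measurable family of $[0,1]$-valued arrays that vanish for large $|\tau|$, and let $Y=\int\mathrm{sign}(\tau)\pi_\tau\,d\tau$. Then*
$$\|\mathbf E-Y\|_p^p-\|\mathbf E\|_p^p\le\int\langle c_\tau,\pi_\tau\rangle\,d\tau,$$
*with equality when $\pi_\tau=D_\tau^Y$.*

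PROOF. The equality is the fundamental theorem of calculus. For the inequality, fix $x$. The function $\mathrm{sign}(\tau)(\pi_\tau(x)-D^Y_\tau(x))$ has integral zero. It is nonpositive for $\tau<Y(x)$ and nonnegative for $\tau>Y(x)$. Its integral against the nondecreasing function $\psi(\tau-\mathbf E(x))$ is therefore nonnegative. □

Thus the slices may be chosen separately, and they need not be nested.

Put $\beta=\epsilon/(Cb^8)$ for a large constant $C$, and put $\tau_0=\beta2^{-n}\Delta^{1/p}$. A *cell* is an interval $I=\pm[\lambda,(1+\beta)\lambda)$, where $\lambda=\tau_0(1+\beta)^j\le2\Delta^{1/p}$ and $j\ge0$. The number of cells is small, and each has $\Delta/\lambda^p\ge1/4$.

Let $w_I=\lambda^p((1+\beta)^p-1)$, which lies between $p\beta\lambda^p$ and $\lambda^p$. Define $f_I$ by
$$\int_I\mathrm{sign}(\tau)\psi(\tau-e)\,d\tau=w_I\,(1-f_I(e)).$$
Then
$$|f_I(e)|\le2\min\big(|e/\lambda|,|e/\lambda|^{p-1}\big)\le2|e/\lambda|^{p/2},\qquad f_I\text{ is }\tfrac2{\beta\lambda}\text{-Lipschitz}.\tag{6}$$
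To see the first bound, note that $f_I(e)$ is an average over $\tau\in I$ of $1-\mathrm{sign}(1-z)|1-z|^{p-1}$ at $z=e/\tau$. This expression has magnitude at most $|z|$ for $|z|<1$, and at most $2|z|^{p-1}$ otherwise. The Lipschitz bound follows by differentiating in $e$ and using $|\psi(z)-\psi(z')|\le2p|z-z'|^{p-1}$.

### 5.2 Fitting One Slice

LEMMA 9. *Fix a cell $I$ and a number $s\ge4\Delta/\lambda^p$. Let $\alpha_1,\dots,\alpha_J$ be quickly evaluable arrays bounded by 2, let $J,r,1/\eta$ be small with $\eta\le1$, and put $\kappa=\eta/2$. From $\mathcal S_*(\mathbf E)$ we can quickly find trains $v_j$ of small width such that, with high probability, $\pi=\mathrm{clip}(\sum_j\alpha_jv_j-\kappa)$ satisfies*
$$\langle1-f_I(\mathbf E),\pi\rangle\le\langle1-f_I(\mathbf E),D\rangle+\eta s$$
*for every Boolean array $D=\sum_j\alpha_jg_j$ in which each $g_j$ has rank at most $r$ and $\sum_j\|g_j\|^2\le s$.*

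PROOF. We search over the ball $\sum_j\|v_j\|^2\le s$. In this ball, $z=\sum_j\alpha_jv_j$ satisfies $\|z\|^2\le4Js$.

*Truncation.* Let $\nu=\beta\kappa\eta/(100J)$ and
$$\bar e=\mathrm{sign}(e)\min\big(\max(|e|-\nu\lambda,0),\ \lambda/\nu\big),\qquad f=f_I(\bar{\mathbf E}).$$
By (6), we have $\|f\|^2\le s$ and $|f|\le2/\nu$. Separating the cases $|\mathbf E|\le\lambda/\nu$ and $|\mathbf E|>\lambda/\nu$ gives
$$|f-f_I(\mathbf E)|\le2\nu/\beta+4\nu|\mathbf E/\lambda|^p.$$
Since $\pi\le z^2/\kappa$ and $D=D^2$, both $\pi$ and $D$ have $\ell_1$ norm at most $4Js/\kappa$. Replacing $f_I(\mathbf E)$ by $f$ therefore changes the two sides of the claim by a total of at most $16\nu Js/(\beta\kappa)+2\nu s\le\eta s/4$.

*A convex objective.* Define
$$\Phi(v)=\sum_x\ \min_{0\le t\le1}\Big\{(1-f(x))\,t+\frac{(t-z(x))^2}{2\kappa}\Big\}.$$
This is a sum of Moreau envelopes composed with linear maps, so it is convex and differentiable. Taking $t=D(x)$ shows that $\Phi(g)\le\langle1-f,D\rangle$.

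At each point, $\pi$ minimizes the $(1/\kappa)$-strongly convex function $t+(t-z)^2/(2\kappa)$ on $[0,1]$. So for every $t\in[0,1]$,
$$(1-f)t+\frac{(t-z)^2}{2\kappa}\ge(1-f)\pi-f\cdot(t-\pi)+\frac{(t-\pi)^2}{2\kappa}\ge(1-f)\pi-\frac{\kappa f^2}2 .$$
Hence $\langle1-f,\pi\rangle\le\Phi(v)+\eta s/4$. It remains to find $v$ with $\Phi(v)\le\Phi(g)+\eta s/2$.

*The gradient is observable.* The gradient with respect to $v_j$ is $\alpha_j\gamma_0+\alpha_j\gamma_1$, where
$$\gamma_0=\frac{z-\mathrm{clip}(z-\kappa)}\kappa,\qquad\gamma_1=\frac{\mathrm{clip}(z-\kappa)-\mathrm{clip}(z-\kappa+\kappa f)}\kappa .$$
Put $s'=16s/\nu^4$. Since $|\gamma_0|\le|z|/\kappa$, the array $(\alpha_j\gamma_0)^2$ is at most the train $16J\kappa^{-2}\sum_iv_i^2$, whose sum is at most $s'$. So $\alpha_j\gamma_0$ is $s'$-observable by Lemma 1.

Next, $\gamma_1$ is a 1-Lipschitz function of $f$ that vanishes when $f=0$. By (6) and the truncation, $(\nu/4)\alpha_j\gamma_1$ is a $\nu\lambda$-local function of $\mathbf E$. Also $\mathrm{load}_{\nu\lambda}(\mathbf E)\le s/\nu^2$ and $s\ge1$. So $\alpha_j\gamma_1$ is $s'$-observable by Lemma 2.

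*Descent.* Keep a frame containing each $v_j$, starting from $v=0$. At each step, apply Lemma 3 with accuracy $\eta'\le1$ to each component of the gradient. This gives a tuple $\tilde\gamma$ in the enlarged frames, with $\|\tilde\gamma\|\le3\sqrt{Js'}$. Parts 2 and 3 of that lemma give, for all admissible $g$ at once,
$$|\langle\nabla\Phi(v)-\tilde\gamma,v-g\rangle|\le4\eta'\sqrt{Jss'}.$$
Replace $v$ by the projection of $v-\rho\tilde\gamma$ onto the ball, where $\rho$ is a step size. The projection is a rescaling, so $v$ stays in the frames.

As in [21], each step increases $\|v-g\|^2$ by at most $-2\rho\langle\tilde\gamma,v-g\rangle+9\rho^2Js'$. Take $T$ steps with $\rho=\sqrt{s/(9Js'T)}$. By telescoping, the average of $\langle\tilde\gamma,v-g\rangle$ is at most $3\sqrt{Jss'/T}$. By convexity, the average iterate $\bar v$ satisfies
$$\Phi(\bar v)\le\Phi(g)+\big(3/\sqrt T+4\eta'\big)\sqrt{Jss'}.$$
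Since $s'/s$ is small, small values of $T$ and $1/\eta'$ make the last term at most $\eta s/2$. The widths grow additively and so remain small. □

### 5.3 The Final Approximation Guarantee

The slices of $\mathbf G$ depend on the rounded arrays $U_a$, and they may have large rank. We show that only a few planes matter to each cell, and that their rounding can be absorbed into the known arrays $\alpha_j$.

LEMMA 10. *For each cell $I$ we can specify arrays $\alpha_j$, small numbers $J$ and $r$, and a small multiple $s_I$ of $\Delta/\lambda^p$, with the following property. There are Boolean arrays $D_I$, admissible in Lemma 9 for these parameters, such that*
$$\sum_Iw_I\langle1-f_I(\mathbf E),D_I\rangle\le\|\mathbf E-\mathbf G\|_p^p-\|\mathbf E\|_p^p+O(\beta\Delta).$$

PROOF. The *window* $W$ of a cell consists of the planes $(i,l)$ with $\beta\lambda/b<b^i\le8b\lambda/\beta$. Since $1/\beta=b^{O(1)}$, it involves $O(1)$ digits, and so $2^{|W|}$ is small. For each pattern $c\in\{0,1\}^W$ and each $a\in W$, let
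$$\alpha_{c,a}=\begin{cases}1/(1-c_a-h_a)&\text{where }(U_{a'})_{a'\in W}=c,\\0&\text{elsewhere.}\end{cases}$$
Where $U_a=c_a$, the denominator has magnitude at least $1/2$. So $|\alpha_{c,a}|\le2$. (If $W$ is empty, both $D_I$ and the fitted slice are taken to be zero.)

If $\mathbf G=0$, take $D_I=0$. Otherwise let
$$G_I=\sum_{a\in W}\omega_a(Q_a-U_a),\qquad D_I=[\mathrm{sign}(I)\,G_I>\lambda].$$

*$D_I$ is admissible.* Fix an order on $W$. Let $\chi_{c,a}$ indicate that both of the following hold:

- $a$ is the first plane of $W$ in which $Q$ differs from $c$;
- $\mathrm{sign}(I)\sum_{a'\in W}\omega_{a'}(Q_{a'}-c_{a'})>\lambda$.

Put $g_{c,a}=\chi_{c,a}\cdot(Q_a-h_a)$. Since $\chi_{c,a}$ is a function of $\mathbf H^*$, (1) shows that $g_{c,a}$ has small rank. Where $\chi_{c,a}=1$ we have $Q_a=1-c_a$, so the factor $Q_a-h_a$ cancels the denominator of $\alpha_{c,a}$. It follows that $D_I=\sum_{c,a}\alpha_{c,a}g_{c,a}$ exactly.

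By Lemma 4, $Q_a\ne U_a$ implies $|\mathbf G|>\theta_a$, and this happens at no more than $4\Delta/\theta_a^p$ points. Together with (5), this gives
$$\|g_{c,a}\|^2\le\|Q_a-h_a\|^2\le4+10\Delta/\theta_a^p.$$
In the window, $\theta_a>\beta\lambda/(4b^2)$. Also $\Delta/\lambda^p\ge1/4$. So $\sum\|g_{c,a}\|^2$ is at most a known small multiple of $\Delta/\lambda^p$.

*$D_I$ is nearly the true slice.* Suppose $\tau\in I$ and $D_I(x)\ne D_\tau^{\mathbf G}(x)$. There are two cases.

- $Q_a(x)\ne U_a(x)$ for some plane above the window. Then $|\mathbf G(x)|>\theta_a>2\lambda/\beta$, so $|\tau|\le\beta|\mathbf G(x)|$.
- All planes above the window agree. The planes below it contribute less than $\beta\lambda$ in total, so $|\mathbf G(x)-G_I(x)|\le\beta\lambda$. The two indicators can then differ only if $|\mathbf G(x)|\ge(1-\beta)\lambda$ and $|\tau-\mathbf G(x)|\le2\beta\lambda\le4\beta|\mathbf G(x)|$.

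So for each $x$, these values of $\tau$ have total measure at most $10\beta|\mathbf G(x)|$, and they satisfy $|\tau|\le2|\mathbf G(x)|$. Using $D_I$ in place of $D^{\mathbf G}_\tau$ on all cells therefore changes $\int\langle c_\tau,D_\tau^{\mathbf G}\rangle d\tau$ by at most
$$10\beta p\sum_x|\mathbf G(x)|\big(2|\mathbf G(x)|+|\mathbf E(x)|\big)^{p-1}=O(\beta\Delta).$$
The range $|\tau|<\tau_0$ contributes at most $2^n\cdot2\tau_0\cdot p(2\Delta^{1/p})^{p-1}=O(\beta\Delta)$. Beyond the outermost cells, $D_\tau^{\mathbf G}=0$. The equality case of Lemma 8 completes the proof. □

### 5.4 Summary

THEOREM 11. *Fix $p\in[1,2]$, $\epsilon\in(0,1/2)$, and $B,d,N,M$. Let an array $\mathbf A$ on $[0,N)^d$ start at zero and undergo a sequence of integer updates, fixed in advance, that keeps its entries in $[-M,M]$. There is a data structure that, at each request and with probability at least $1-\epsilon$, produces a synopsis $\mathbf R$ with*
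$$\|\mathbf A-\mathbf R\|_p\le(1+\epsilon)\|\mathbf A-\mathbf H_{\rm opt}\|_p,$$
*where $\mathbf H_{\rm opt}$ is the best histogram on $B$ disjoint boxes. The space, the worst-case time per update or request, and the time to evaluate an entry of $\mathbf R$ are $\mathrm{poly}(B,d,\log N,\log M,1/\epsilon)$.*

PROOF. Obtain $\mathbf H$ and $\Delta$ from Lemma 7. For each cell, apply Lemma 9 with the parameters of Lemma 10 to get $\pi_I$. Each $w_Is_I$ is at most a small multiple of $\Delta$, and the number of cells is small. So a small $1/\eta$ ensures that $\sum_Iw_I\eta s_I\le\beta\Delta$. The number and accuracy of the estimates required are bounded in advance, which fixes the size of $\mathcal S_*$. Output the formula
$$\mathbf R=\mathbf H+\sum_I\mathrm{sign}(I)\,|I|\,\pi_I .$$
It involves a small number of trains of small width, so it can be evaluated quickly. By Lemmas 8, 9 and 10,
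$$\|\mathbf A-\mathbf R\|_p^p\le\|\mathbf E\|_p^p+\sum_Iw_I\langle1-f_I(\mathbf E),\pi_I\rangle\le OPT^p+O(\beta\Delta).\tag{7}$$
Since $\Delta\le4b^8OPT^p$, this is at most $(1+\epsilon)OPT^p$ when $C$ is large enough.

The shift $\sigma$ fails with probability at most $\epsilon/2$, and all other failure probabilities can be made to total at most $\epsilon/2$. Finally, undo the scaling of Section 1.4, and start with $\epsilon/3$ in place of $\epsilon$. □

COROLLARY 12. *Under the same assumptions and within the same bounds, there is a linear sketch of $\mathbf A$ from which, with probability at least $1-\epsilon$, we can produce a synopsis with $\|\mathbf A-\mathbf R\|_p\le\|\mathbf A-\mathbf H_{\rm opt}\|_p+\epsilon\|\mathbf A\|_p$.*

PROOF. Keep only $\mathcal S_*(\mathbf A)$ and the norm sketch. The zero state satisfies (5) when $\Delta$ is the norm estimate, which is at most $2\|\mathbf A\|_p^p$. Apply (7), with a sufficiently small constant multiple of $\epsilon^2$ in place of $\epsilon$. □
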